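\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{Invariance pressure with unknown time horizon for linear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} For controllable hyperbolic linear systems in discrete time with compact convex control range, we ask how well one family of controls can realize the invariance pressure of the control set for all time horizons at once. For convex potentials the unavoidable loss is characterized by a summability test. For potentials with minima of order $p$ it grows like a power of time. The exponent is $1/p$ times the Hausdorff codimension, in the unstable subspace, of a self-affine set generated by the minimizers.

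\textbf{MSC 2020.} 93C55, 37B40, 94A17, 28A80

\section{Introduction}

Invariance pressure combines the information and the control cost needed to keep a system in a given set. We study it for systems
\[
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U,
\]
where $A$ is invertible and hyperbolic, $(A,B)$ is controllable, and $U$ is a compact convex neighborhood of the origin. Let $D$ be the control set with nonvoid interior and let $K\subset D$ be compact with nonvoid interior. Given a continuous potential $f$ on $U$, one minimizes $\sum_u\exp(f(u_0)+\dots+f(u_{\tau-1}))$ over the families of controls which keep $K$ in $D$ up to time $\tau$. Colonius, Cossich, and Santana \cite[Theorem 32]{CCS} show that the exponential growth rate of this infimum is
\begin{equation}
P=P_{inv}(f,K,D)=\log|\det A^+|+\min f, \label{P}
\end{equation}
where $A^+$ is the restriction of $A$ to its unstable subspace $E^u$. Thus the least information and the least cost appear to be available together. However, the family is chosen anew for every $\tau$, whereas a controller which runs forever has to use a single family. What is lost by not knowing the horizon?

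Invariance entropy and its relation to data rates are treated in Nair, Evans, Mareels, and Moran \cite{NEMM} and Kawan \cite{Kawan}. Invariance pressure was introduced in \cite{CCS1} and studied for control sets in \cite{CCS2,CCS3}. The feedbacks in \cite[Theorem 11]{CCS1} and the construction in \cite[Proposition 28]{CCS} do generate controls for all times. They reach the pressure up to an arbitrarily small error in the exponential rate, and leave open what happens below this scale. Boundedness of the number of controls is studied in Wang, Huang, and Chen \cite{WHC}. For stochastic systems, trade-offs between rate and average cost are analyzed in Kostina and Hassibi \cite{KH} and in Atay, Chandrasekaran, and Kostina \cite{ACK}. Their upper and lower bounds differ by a positive amount per time step, while the effect found here has total size $O(\log\tau)$ on the logarithmic scale. We know of no earlier work on the question above.

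We measure the loss by the redundancy $R_\tau$, which is the weighted number of initial words of length $\tau$ in the family, divided by $e^{\tau P}$. Let $n=\dim E^u\geq1$. If the horizon is known, or if $f$ is constant, the redundancy can be kept bounded. For every convex potential, Theorem \ref{convex} determines exactly which nondecreasing bounds $R_\tau=O(\rho(\tau))$ one family can achieve. For $f(u)=\|u\|^2$ the condition is $\sum_\tau\rho(\tau)^{-2/n}<\infty$.

Our main result, Theorem \ref{main}, needs no convexity of $f$. It assumes that the minima of $f$ have order $p$ in the sense of (\ref{order}); nondegenerate interior minima have order $2$. Let $\Lambda_f$ be the set of points in $E^u$ whose trajectories can be kept bounded using only minimizers of $f$. Then, with the infimum taken over all families,
\[
\inf\ \limsup_{\tau\to\infty}\frac{\log R_\tau}{\log\tau}=\frac{n-\dim_H\Lambda_f}{p}.
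\]
The set $\Lambda_f$ is self-affine. We impose no separation condition on it, and $A^+$ may have eigenvalues of different moduli and nontrivial Jordan blocks. Although the left-hand side comes from a counting problem, the Hausdorff dimension cannot be replaced by the box dimension. For a single nondegenerate minimum one obtains the term $\frac n2\log\tau$, reminiscent of Rissanen's redundancy in universal coding \cite{Ris}.

The paper is arranged as follows. Section \ref{s2} describes spanning sets through the unstable subspace. Section \ref{s3} defines the redundancy and provides one tool for upper and one for lower bounds. Section \ref{s4} treats convex potentials. Section \ref{s5} expresses the Hausdorff dimension of $\Lambda_f$ by entropies. Section \ref{s6} derives an upper and a lower bound for the exponent, which together give the formula above.

\section{Spanning sets for linear systems\label{s2}}

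This section fixes the notation and treats a known horizon for comparison. Throughout the paper we consider
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U\subset\mathbb{R}^m, \label{lin}
\end{equation}
with hyperbolic $A\in Gl(d,\mathbb{R})$, a controllable pair $(A,B)$, and a compact convex neighborhood $U$ of $0$. Solutions are written $\varphi(k,x,u)$ for $u\in\mathcal{U}=U^{\mathbb{N}_0}$. The shift on $\mathcal{U}$ is $\theta$, and $u|\tau=(u_0,\dots,u_{\tau-1})$. Let $\pi$ be the projection onto $E:=E^u$ along the stable subspace $E^s$, and put
\[
T=A^+,\qquad J=|\det T|,\qquad n=\dim E.
\]
We assume $n\geq1$; otherwise a constant control is optimal for all horizons.

Let $\mathbf{R}(0)$ be the set of points reachable from $0$, let $\mathbf{C}_k(0)$ be the set of points which can be steered to $0$ in time $k$, and let $\mathbf{C}(0)=\bigcup_k\mathbf{C}_k(0)$. By \cite[Proposition 6, Theorems 15 and 18]{CCS} there is a unique control set $D$ with nonvoid interior, and
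\begin{equation}
D=\overline{\mathbf{R}(0)}\cap\mathbf{C}(0),\qquad E\subset\inte\mathbf{R}(0),\qquad E^s\subset\inte\mathbf{C}(0). \label{D}
\end{equation}
We fix a compact set $K\subset D$ with nonvoid interior. For $f\in C(U,\mathbb{R})$ we write $g=f-\min f$ and $(S_\tau f)(u)=\sum_{k<\tau}f(u_k)$, and $P$ is the number in (\ref{P}). A set $\cS\subset\mathcal{U}$ is $(\tau,K,D)$-spanning if every $x\in K$ is kept in $D$ up to time $\tau$ by some $u\in\cS$. The infimum of $\sum_{u\in\cS}e^{(S_\tau f)(u)}$ over these sets is $a_\tau(f,K,D)$.

Decompose $E=E_1\oplus\dots\oplus E_r$, where $E_j$ is the sum of the real generalized eigenspaces for the eigenvalues of modulus $e^{\chi_j}$, and $0<\chi_1<\dots<\chi_r$. A basis adapted to this decomposition identifies $E$ with $\mathbb{R}^n$, which we give the maximum norm and Lebesgue measure $\vol$. A \emph{unit cube} is a set $z+[0,1)^n$ with $z\in\mathbb{Z}^n$. The letter $c$ denotes positive constants which may change from line to line and do not depend on running time or scale variables. We have
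\begin{equation}
\|T^k|_{E_j}\|\leq c(1+|k|)^ne^{k\chi_j},\qquad k\in\mathbb{Z}. \label{growth}
\end{equation}
Fix $\sigma\in(e^{-\chi_1},1)$, so that $\|T^{-k}\|\leq c\sigma^k$ for $k\geq0$. For bounded $F\subset E$ and $t\in\mathbb{N}_0$,
\begin{equation}
T^tF\text{ meets at most }c_FJ^t\text{ unit cubes,} \label{cubes}
\end{equation}
because these cubes lie in $T^t(F+T^{-t}[-1,1]^n)$.

For a finite or infinite word $u$ of control values define
\[
\Pi(u)=-\sum_{k\geq0}T^{-k-1}\pi Bu_k,\qquad\Omega=\Pi(\mathcal{U}).
\]
The set $\Omega$ is compact and convex, and it contains the images of all finite words. For $w\in U^t$ one has $\Pi(wu)=\Pi(w)+T^{-t}\Pi(u)$. Furthermore,
\begin{equation}
\pi\varphi(t,x,u)=T^t\bigl(\pi x-\Pi(u|t)\bigr), \label{sol}
\end{equation}
which equals $\Pi(\theta^tu)$ if $\pi x=\Pi(u)$. Since $(T,\pi B)$ is controllable, the linear map $\Pi:(\mathbb{R}^m)^n\to E$ is onto. In particular, $\Pi(u)\in\inte\Omega$ whenever $u$ has $n$ consecutive letters in $\inte U$.

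\begin{lemma}
\label{cell}A control $u$ keeps $x\in D$ in $D$ up to time $\tau$ if and only if $\pi x\in\Pi(u|\tau)+T^{-\tau}\inte\Omega$. Furthermore, $\pi D\subset\inte\Omega=\bigcup_k\Pi(U^k)$.
\end{lemma}

\begin{proof}
The set $\mathbf{C}(0)$ is convex, being an increasing union of convex sets. It is open, since it contains a neighborhood of $0$ and every point that can be steered into this neighborhood. As it contains $E^s$, it is invariant under translations by $E^s$. Now $\pi\mathbf{C}_k(0)=\Pi(U^k)$, so $\pi\mathbf{C}(0)$ is an open convex set with closure $\Omega$. Hence $\mathbf{C}(0)=\pi^{-1}(\inte\Omega)$. Trajectories cannot leave $\overline{\mathbf{R}(0)}$ and cannot enter $\mathbf{C}(0)$ from outside. The assertions follow from (\ref{D}) and (\ref{sol}).
\end{proof}

When the horizon is known, all the information can be put into the first few control values. This gives the following elementary estimate.

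\begin{proposition}
\label{known}For every $f\in C(U,\mathbb{R})$ the numbers $e^{-\tau P}a_\tau(f,K,D)$ are bounded and bounded away from $0$.
\end{proposition}

\begin{proof}
By Lemma \ref{cell} a $(\tau,K,D)$-spanning set has at least $J^\tau\vol(\pi K)/\vol\Omega$ elements, which gives the lower bound. By (\ref{cubes}) we can cover $\pi K$ by at most $cJ^\tau$ sets $y_i+T^{-\tau}\inte\Omega$ with $y_i\in\pi K-T^{-\tau}\Omega$. The increasing convex sets $\Pi(U^k)$ eventually contain any given compact subset of $\inte\Omega$. Hence there is $N$ with $\pi K-T^{-\tau}\Omega-T^{-N}\Omega\subset\Pi(U^N)$ for all $\tau\geq N$. Let $u^*$ minimize $f$. Then $y_i=\Pi(w^iu^*\cdots u^*)$ for a word of length $\tau$ with $w^i\in U^N$. These words are spanning, and each has weight at most $e^{\tau\min f+N\max g}$.
\end{proof}

\section{Redundancy\label{s3}}

We now require one set of controls to serve for all horizons. At time $\tau$, controls with the same first $\tau$ values are counted only once.

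\begin{definition}
A set $\cS\subset\mathcal{U}$ is $(\infty,K,D)$-spanning if for every $x\in K$ there is $u\in\cS$ with $\varphi(k,x,u)\in D$ for all $k\in\mathbb{N}$. With $\cS|\tau=\{u|\tau:u\in\cS\}$, its redundancy at time $\tau$ is
\[
R_\tau(f,\cS)=e^{-\tau P}\sum_{w\in\cS|\tau}e^{(S_\tau f)(w)}=J^{-\tau}\sum_{w\in\cS|\tau}e^{(S_\tau g)(w)}.
\]
We say that $\cS$ has bounded excess cost if $\sup_{u\in\cS}\sum_{k\geq0}g(u_k)<\infty$. The redundancy exponent is
\[
\gamma(f,K,D)=\inf\Bigl\{\limsup_{\tau\to\infty}\frac{\log R_\tau(f,\cS)}{\log\tau}:\cS\text{ is }(\infty,K,D)\text{-spanning}\Bigr\}.
\]
\end{definition}

Proposition \ref{known} shows that $R_\tau(f,\cS)\geq c$, hence $\gamma(f,K,D)\geq0$. Our upper bounds all use the following construction.

\begin{lemma}
\label{forest}Let $L\geq n$ and suppose that sets $Z_0,Z_1,\ldots\subset E$ satisfy:

(a) there is a bounded set $F$ with $Z_i+F=E$ for all $i$;

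(b) every unit cube contains at most $N_i<\infty$ points of $Z_i$;

(c) every $z'\in Z_{i+1}$ equals $T^L(z+\Pi(w))$ for some $z\in Z_i$ and $w\in U^L$ such that the last $n$ letters of $w$ lie in $\inte U$ and $(S_Lg)(w)\leq\kappa_i$, where $\sum_i\kappa_i<\infty$.

Then there is an $(\infty,K,D)$-spanning set $\cS$ with bounded excess cost and $\#(\cS|\tau)\leq cJ^\tau N_{\lceil\tau/L\rceil}$ for all $\tau$.
\end{lemma}

\begin{proof}
For every $z'\in Z_{i+1}$ fix one pair $(z,w)$ as in (c), and draw an edge from $z$ to $z'$ with label $w$. This defines a forest on the disjoint union of the $Z_i$, in which every vertex has finitely many successors by (b). A path $z_0,\dots,z_i$ with labels $w^0,\dots,w^{i-1}$ satisfies
\begin{equation}
T^{-iL}z_i=z_0+\Pi(w^0\cdots w^{i-1}). \label{path}
\end{equation}
For $z\in Z_0$ let $\cS^z$ be the compact set of controls read along the infinite paths from $z$.

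Given $y\in E$, use (a) to pick for each $i$ a vertex in $Z_i\cap(T^{iL}y-F)$. By (\ref{path}) the roots of these vertices lie in a bounded, hence finite, subset of $Z_0$. A diagonal argument and (\ref{path}) give $z\in Z_0$ and $u\in\cS^z$ with $y=z+\Pi(u)$. Thus the countably many compact sets $z+\Pi(\cS^z)$ cover $E$. By Baire's theorem, some $\Pi(\cS^z)$ has an interior point $\bar y$. Fix this $z$.

By (\ref{D}) every $x\in K$ can be steered to $0$ and then to $\bar y$. By compactness there is a finite set of words such that every $x\in K$ is steered into $\pi^{-1}(\Pi(\cS^z))$ by one of them. Let $\cS$ consist of these words followed by the elements of $\cS^z$. For $u\in\cS^z$ all points $\Pi(\theta^tu)$ lie in $\inte\Omega$ by (c). Hence $\cS$ is $(\infty,K,D)$-spanning by Lemma \ref{cell}. It has bounded excess cost by (c). Finally, for $i=\lceil\tau/L\rceil$, formulas (\ref{path}) and (\ref{cubes}) give
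\[
\#(\cS|\tau)\leq c\,\#(\cS^z|iL)\leq c\,\#\bigl(Z_i\cap T^{iL}(z+\Omega)\bigr)\leq cJ^\tau N_i.
\]
\end{proof}

For lower bounds we follow the entropy of a random initial state, as is customary for data-rate theorems, cf. Nair and Evans \cite{NE}. We write $H$ for Shannon entropy and $h$ for differential entropy. If $\xi$ takes finitely many values, then $h(X)-H(\xi)\leq h(X\mid\xi)\leq h(X)$, and the same holds conditionally. If $\|\cdot\|_V$ is a norm on $E$ with unit ball $V$ and $p>0$, then comparison with the density proportional to $\exp(-\|y\|_V^p)$ gives
\begin{equation}
h(X)\leq\log\vol V+\mathbb{E}\|X\|_V^p+\log\Gamma(1+n/p). \label{maxent}
\end{equation}

\begin{lemma}
\label{entropy}Let $\cS$ be $(\infty,K,D)$-spanning with all sets $\cS|t$ finite. There is a random control $u$ with $u|t\in\cS|t$ for all $t$ such that $X_t=\Pi(\theta^tu)$ has a bounded density and
\[
\log R_t(f,\cS)\geq\log\vol(\pi K)-h(X_t\mid W_t)+G_t,\qquad t\in\mathbb{N}_0,
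\]
where $W_t=u|t$ and $G_t=\sum_{k<t}\mathbb{E}g(u_k)$.
\end{lemma}

\begin{proof}
Lemma \ref{cell} gives $\pi K\subset\Pi(\cS)$. The compact set $\overline{\cS}$ has the same initial words as $\cS$. Probability measures can be lifted through continuous surjections of compact metric spaces, so there is a random $u\in\overline{\cS}$ with $X_0$ uniformly distributed on $\pi K$. Since $X_t=T^t(X_0-\Pi(W_t))$, the density of $X_t$ is bounded and
\[
h(X_t\mid W_t)=t\log J+h(X_0\mid W_t)\geq t\log J+\log\vol(\pi K)-H(W_t).
\]
Jensen's inequality gives $\log\sum_{w\in\cS|t}e^{(S_tg)(w)}\geq H(W_t)+G_t$. The two inequalities together prove the assertion.
\end{proof}

\section{Redundancy for convex potentials\label{s4}}

For convex potentials the redundancy is governed by the size of the region which can be handled with almost optimal control values. For $\delta>0$ put
\[
U_\delta=\{u\in U:g(u)\leq\delta\},\qquad\Omega_\delta=\Pi(U_\delta^{\mathbb{N}_0}).
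\]

\begin{theorem}
\label{convex}Consider system (\ref{lin}) under the assumptions of Section \ref{s2}. Let $f\in C(U,\mathbb{R})$ be convex and let $\rho:\mathbb{N}_0\to(0,\infty)$ be nondecreasing. The following are equivalent.

(i) Some $(\infty,K,D)$-spanning set satisfies $R_\tau(f,\cS)=O(\rho(\tau))$.

(ii) There are $\delta_\tau>0$ with $\sum_\tau\delta_\tau<\infty$ and $\inf_\tau\rho(\tau)\vol\Omega_{\delta_\tau}>0$.

(iii) Some $(\infty,K,D)$-spanning set with bounded excess cost satisfies $\#(\cS|\tau)=O(J^\tau\rho(\tau))$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\textbf{Step 1.} We introduce norms adapted to the sets $\Omega_\delta$. Fix a minimizer $u^*$ of $f$ and let $y^*=\Pi(u^*u^*\cdots)$. The set $Q_\delta=\Pi(U_\delta^n)$ is a convex body with interior $\Pi((\inte U_\delta)^n)$. Let $\|\cdot\|_\delta$ be the norm with unit ball $V_\delta=Q_\delta-Q_\delta$.

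For $v\in U$, convexity gives $u^*+(v-u^*)/(1+g(v)/\delta)\in U_\delta$. Hence
\[
\|T^{-i-1}\pi B(v-u^*)\|_\delta\leq1+g(v)/\delta\quad\text{for }0\leq i<n.
\]
By the Cayley--Hamilton theorem, $T^{-k}=\sum_{i<n}c_{k,i}T^{-i}$ for $k\geq 0$. The coefficients are entries of the $k$th power of the companion matrix of $T^{-1}$, so $|c_{k,i}|\leq c\sigma^k$. Therefore
\begin{equation}
\|\Pi(u)-y^*\|_\delta\leq c\sum_{k\geq0}\sigma^k\bigl(1+g(u_k)/\delta\bigr),\qquad u\in\mathcal{U}, \label{gauge}
\end{equation}
with $c$ independent of $\delta$. In particular $\Omega_\delta\subset y^*+cV_\delta$. By John's ellipsoid theorem, $\inte Q_\delta$ contains a half-open parallelepiped $F_\delta$ with $\vol F_\delta\geq c\vol V_\delta$. Since $\Omega_\delta$ contains a translate of $Q_\delta$, the volumes of $F_\delta$, $V_\delta$, and $\Omega_\delta$ are comparable, uniformly in $\delta$.

\textbf{Step 2.} Assume (ii). Put $\delta_i'=\delta_{n\max\{i-1,0\}}$ and let $Z_i$ be the lattice spanned by the edges of $F_{\delta_i'}$. The $Z_i$-translates of $F_{\delta_i'}\subset\Omega$ tile $E$. This gives (a) and (b) of Lemma \ref{forest} with $N_i=c/\vol\Omega_{\delta_i'}$. For $z'\in Z_{i+1}$ there is $z\in Z_i$ with $T^{-n}z'-z\in F_{\delta_i'}\subset\inte Q_{\delta_i'}$. This gives (c) with $L=n$ and $\kappa_i=n\delta_i'$. As $\rho$ is nondecreasing, $N_{\lceil\tau/n\rceil}\leq c\rho(\tau)$, and (iii) follows.

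\textbf{Step 3.} Assume (i) and take $u$ from Lemma \ref{entropy}. Put
\[
g_t=\mathbb{E}g(u_t),\qquad\bar g_t=2^{-t}+\sum_{k\geq0}\sigma^kg_{t+k},\qquad b_t=e^{-G_t/n},\qquad\delta_t=b_t\bar g_t.
\]
By (\ref{gauge}) we have $\mathbb{E}\|X_t-y^*\|_{\bar g_t}\leq c$. Thus (\ref{maxent}) yields $h(X_t\mid W_t)\leq\log\vol\Omega_{\bar g_t}+c$. For $0<b\leq1$, convexity gives $U_{b\delta}\supset u^*+b(U_\delta-u^*)$, hence $\vol\Omega_{b\delta}\geq b^n\vol\Omega_\delta$. Lemma \ref{entropy} now shows
\[
R_t(f,\cS)\geq c\,e^{G_t}/\vol\Omega_{\bar g_t}\geq c/\vol\Omega_{\delta_t}.
\]
It remains to check summability. Since $g_t=G_{t+1}-G_t\leq\max g$, we have $\sum_tb_tg_t\leq c\int_0^\infty e^{-x/n}dx<\infty$. The sequence $b_t\in(0,1]$ is nonincreasing, so $\sum_t(b_t-b_{t+k})\leq k$. Hence $\sum_tb_tg_{t+k}\leq c(1+k)$ and
\[
\sum_t\delta_t\leq2+c\sum_k\sigma^k(1+k)<\infty.
\]
This proves (ii).
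\end{proof}

For constant $f$ one has $\Omega_\delta=\Omega$. Thus for invariance entropy an unknown horizon costs only a bounded factor. This changes when $f$ has a strict minimum.

\begin{corollary}
\label{test}Let $f\in C(U,\mathbb{R})$ satisfy $c^{-1}\|u-u^*\|^p\leq g(u)\leq c\|u-u^*\|^p$ on $U$ for some $u^*\in U$ and $p\geq1$. For nondecreasing $\rho>0$, an $(\infty,K,D)$-spanning set with $R_\tau(f,\cS)=O(\rho(\tau))$ exists if and only if $\sum_\tau\rho(\tau)^{-p/n}<\infty$.
\end{corollary}

\begin{proof}
Since $R_\tau$ is monotone in $g$, it suffices to treat the convex functions $g(u)=a\|u-u^*\|^p$, $a>0$. For small $\delta$ the set $U_\delta$ contains $u^*+c\delta^{1/p}(U-u^*)$ and has diameter $O(\delta^{1/p})$. So $\vol\Omega_\delta$ is comparable to $\delta^{n/p}$, and Theorem \ref{convex} applies.
\end{proof}

\begin{example}
Take the system of \cite[Example 21]{CCS}, with $A=\mathrm{diag}(2,\frac12)$, $B=(1,1)^\top$, and $U=[-1,1]$, and let $f(u)=u^2$. With a known horizon the weighted number of controls has order $2^\tau$. A single family can achieve $O(2^\tau\sqrt{\tau}\log\tau)$, but no family achieves $O(2^\tau\sqrt{\tau\log\tau})$.
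\end{example}

\section{Dimension of the zero-cost set\label{s5}}

If $f$ has several minimizers, then choosing among them transmits information at no cost. For $f\in C(U,\mathbb{R})$ let
\[
M=\{u\in U:f(u)=\min f\},\qquad\Lambda_f=\Pi(M^{\mathbb{N}_0}).
\]
We call $\Lambda_f$ the zero-cost set. It is compact and satisfies $\Lambda_f=\bigcup_{v\in M}T^{-1}(\Lambda_f-\pi Bv)$. By (\ref{sol}) it is the set described in the introduction.

This section provides the two facts on $\dim_H\Lambda_f$ that we need. The weighted entropies and the averaging over scales go back to McMullen \cite{McM} and Kenyon and Peres \cite{KP}. Related formulas for invariant measures in the presence of overlaps are due to Feng and Hu \cite{FH} and Feng \cite{Feng}. Approximation by subsystems with uniform fibers is used for carpets by Ferguson, Jordan, and Shmerkin \cite{FJS}. Since $M$ may be infinite and the overlaps are arbitrary, we give direct proofs.

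Let $[y]\in\mathbb{Z}^n$ be the coordinatewise integer part of $y\in E$. Let $\pi_j$ be the coordinate projection onto $E_1\oplus\dots\oplus E_j$, which commutes with $T$ and with $[\,\cdot\,]$. Put $q_j=1/\chi_j-1/\chi_{j+1}$, where $1/\chi_{r+1}:=0$. For a random point $Y\in\Lambda_f$ define $H_j(Y,t)=H([\pi_jT^tY])$, and let
\[
\Delta_t=\frac1t\sup_Y\sum_{j=1}^rq_jH_j(Y,t),\qquad\Delta=\limsup_{t\to\infty}\Delta_t.
\]
By (\ref{cubes}) and the boundedness of the negative powers of $T$, one has for $t'\leq t$
\begin{equation}
H_j(Y,t)\leq c(1+t),\qquad H\bigl([\pi_jT^{t'}Y]\bigm|[\pi_jT^tY]\bigr)\leq c. \label{Hj}
\end{equation}

\begin{lemma}
\label{local}Let $v\in M^{\mathbb{N}_0}$ be random, $Y=\Pi(v)$, and $Y_t=\Pi(\theta^tv)$. Let $W$ be a random variable with finitely many values which determines $v|t$. For $\ell\geq2$ put $t_j=\lfloor\ell/\chi_j\rfloor$ and $t_{r+1}=0$. Then
\[
H\bigl([e^\ell Y_t]\bigm|W\bigr)\leq\sum_{j=1}^r\bigl(H_j(Y,t+t_j)-H_j(Y,t+t_{j+1})\bigr)+c\log\ell,
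\]
where $c$ depends only on the system.
\end{lemma}

\begin{proof}
Let $\xi_j=[\pi_jT^{t+t_j}Y]$ for $j\leq r$ and $\xi_{r+1}=[T^tY]$. The difference $T^tY-Y_t$ is a function of $W$, and $Y_t\in\Omega$. Hence $H(\xi_{r+1}\mid W)\leq c$. For the same reason and by (\ref{growth}), the values of $W$ and $\xi_j$ confine the $E_j$-component of $Y_t$ to a set of diameter at most $c\ell^ne^{-\ell}$. The chain rule therefore gives
\[
H\bigl([e^\ell Y_t]\bigm|W\bigr)\leq c\log\ell+\sum_{j=1}^rH(\xi_j\mid\pi_j\xi_{j+1}).
\]
By (\ref{Hj}), the $j$th summand $H(\xi_j,\pi_j\xi_{j+1})-H(\pi_j\xi_{j+1})$ is at most $H_j(Y,t+t_j)+c-H_j(Y,t+t_{j+1})$.
\end{proof}

We will use Frostman's lemma \cite[Theorem 8.8]{Mat}: a compact set of Hausdorff dimension greater than $s>0$ carries a probability measure giving mass at most $c\varepsilon^s$ to every ball of radius $\varepsilon$. Conversely, a set carrying such a measure has dimension at least $s$.

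\begin{proposition}
\label{dimension}(i) One has $\Delta=\dim_H\Lambda_f$.

(ii) Let $u^*\in M$ and $s<\Delta$. There are $L>n$ and independent, identically distributed random words $w^1,w^2,\ldots\in M^L$ with finitely many values, all ending in $n$ letters $u^*$, such that
\begin{equation}
\mathbb{P}\bigl(\|\Pi(w^1w^2\cdots)-y\|\leq\varepsilon\bigr)\leq c\varepsilon^s\quad\text{for all }y\in E,\ 0<\varepsilon\leq1. \label{frost}
\end{equation}
\end{proposition}

\begin{proof}
Assertion (ii) implies $\dim_H\Lambda_f\geq\Delta$. We prove the opposite inequality and then (ii).

\textbf{Step 1.} Let $0<s<\dim_H\Lambda_f$. Frostman's lemma gives a random $Y\in\Lambda_f$ with $H([e^\ell Y])\geq s\ell-c$. Put $\phi_j(x)=H_j(Y,\lfloor x\rfloor)$. Lemma \ref{local} with $t=0$ gives
\[
s\ell\leq\sum_j\bigl(\phi_j(\ell/\chi_j)-\phi_j(\ell/\chi_{j+1})\bigr)+c\log\ell.
\]
Divide by $\ell^2$ and integrate over $[2,b]$. Since $0\leq\phi_j(x)\leq c(1+x)$, for every fixed $a\geq0$ we have $\int_2^b\phi_j(a\ell)\ell^{-2}d\ell=a\int_2^b\phi_j(x)x^{-2}dx+O(1)$ as $b\to\infty$. Hence
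\[
s\log b\leq\int_2^b\sum_jq_j\phi_j(x)\frac{dx}{x^2}+O(1)\leq\int_2^b\Delta_{\lfloor x\rfloor}\frac{dx}x+O(1).
\]
Thus $s\leq\Delta$, and $\dim_H\Lambda_f\leq\Delta$ follows.

\textbf{Step 2.} Assertion (ii) is trivial for $s\leq0$. Let $0<s<\Delta$ and choose $\eta\in(0,1)$ with $(1-\eta)(\Delta-3\eta)>s$. There are arbitrarily large $L$ and random points $Y\in\Lambda_f$ with $\sum_jq_jH_j(Y,L)\geq L(\Delta-\eta)$. We pass from these average bounds to uniform ones.

The variable $\xi=[T^LY]$ takes at most $e^{\lambda L}$ values, with an integer $\lambda$ independent of $L$. Let $\nu_j$ be the law of $\pi_j\xi$, and put
\[
I_j=-\log\nu_j(\pi_j\xi),\qquad I_j'=\min\{\lfloor I_j\rfloor,\lambda L\}.
\]
Since $\mathbb{P}(I_j>\lambda L+x)\leq e^{-x}$, we have $\mathbb{E}I_j'\geq H_j(Y,L)-2$. The sum $\sum_jq_jI_j'$ lies in $[0,\lambda L/\chi_1]$. For large $L$ it is therefore at least $L(\Delta-2\eta)$ with probability at least $\eta\chi_1/(2\lambda)$. The vector $(I_1',\dots,I_r')$ has at most $(\lambda L+1)^r$ values. So for large $L$ one of its values $(\beta_1,\dots,\beta_r)$ has probability at least $L^{-r-1}$ and satisfies $\sum_jq_j\beta_j\geq L(\Delta-2\eta)$. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$ conditioned on this value. Then
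\begin{equation}
\mathbb{P}(\pi_j\xi^i=z)\leq L^{r+1}e^{-\beta_j}\quad\text{for all }i,j,z. \label{flat}
\end{equation}

\textbf{Step 3.} For each value $z$ of $\xi$ choose $v\in M^{\mathbb{N}_0}$ with $[T^L\Pi(v)]=z$. Let $w(z)$ be $v|(L-n)$ followed by $n$ letters $u^*$. Then $\|T^L\Pi(w(z))-z\|$ is bounded independently of $L$. Put $w^i=w(\xi^i)$ and $Y'=\Pi(w^1w^2\cdots)$. We obtain
\[
\bigl\|T^{iL}\bigl(Y'-\Pi(w^1\cdots w^{i-1})\bigr)-\xi^i\bigr\|\leq c
\]
with $c$ independent of $i$ and $L$.

Let $k_j=\lfloor(1-\eta)\ell/(L\chi_j)\rfloor$ and $k_{r+1}=0$. For large $\ell$ and $k_{j+1}<i\leq k_j$, estimate (\ref{growth}) gives $\|\pi_jT^{iL}\|\leq e^\ell$. Hence $\|Y'-y\|\leq e^{-\ell}$ forces $\pi_j\xi^i$ into a set of at most $c_0$ points determined by $y,\xi^1,\dots,\xi^{i-1}$. Here $c_0$ does not depend on $L$, so we may assume $\log(c_0L^{r+1})\leq\eta L\chi_1$. Successive conditioning and (\ref{flat}) give
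\[
\mathbb{P}(\|Y'-y\|\leq e^{-\ell})\leq\prod_{j=1}^r\bigl(c_0L^{r+1}e^{-\beta_j}\bigr)^{k_j-k_{j+1}}.
\]
Since $k_j-k_{j+1}=(1-\eta)q_j\ell/L+O(1)$, the product is at most $e^{-(1-\eta)(\Delta-3\eta)\ell}$ times a constant depending on $L$. This proves (\ref{frost}).
\end{proof}

\section{The redundancy exponent\label{s6}}

We now determine $\gamma(f,K,D)$ without assuming convexity of $f$, beginning with an upper bound. Its proof perturbs the random words of Proposition \ref{dimension} so that they generate a density $\psi_i$ at stage $i$. The sets $Z_i$ for Lemma \ref{forest} are the supports of discrete measures $\mu_i$ with $\mu_i*\psi_i$ close to $1$. These are found by random sampling, as in Maurey's empirical method \cite{Pis}. Occasional reweighting prevents the sampling errors from accumulating.

\begin{proposition}
\label{upper}Let $f\in C(U,\mathbb{R})$ and $p>0$, and suppose that $g(u)\leq c\|u-u^*\|^p$ on $U$ for some $u^*\in M$. Then for every $\gamma>(n-\dim_H\Lambda_f)/p$ there is an $(\infty,K,D)$-spanning set $\cS$ with bounded excess cost and $\#(\cS|\tau)=O(J^\tau\tau^\gamma)$.
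\end{proposition}

\begin{proof}
Choose $s<\dim_H\Lambda_f$, $\alpha>1/p$, and $\eta>0$ with $\alpha(n-s)+3\eta=\gamma$. Take $L$ and the words $w^i$ from Proposition \ref{dimension}(ii).

\textbf{Step 1.} We construct the densities. Let $\zeta$ be a random word in a compact subset of $(\inte U)^n$ such that $\Pi(\zeta)$ has a Lipschitz density. One obtains it by applying a linear right inverse of $\Pi:(\mathbb{R}^m)^n\to E$ to a small random vector with smooth density. Let $\zeta^1,\zeta^2,\dots$ be independent copies of $\zeta$, independent of the $w^i$, and put $\varepsilon_i=i^{-\alpha}$. Define $\omega^i$ by replacing the last $n$ letters of $w^i$ by $(1-\varepsilon_i)u^*+\varepsilon_i\zeta_k^i$, $0\leq k<n$. Then $\omega^i$ lies in a compact set $\mathcal{W}_i$ of words $w$ whose last $n$ letters are in $\inte U$ and which satisfy $(S_Lg)(w)\leq ci^{-\alpha p}$.

We can write
\[
\Pi(\omega^i\omega^{i+1}\cdots)=\varepsilon_iT^{n-L}\Pi(\zeta^i)+Y,
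\]
where $Y$ is independent of $\zeta^i$ and within distance $c\varepsilon_i$ of $\Pi(w^iw^{i+1}\cdots)$. The first summand has norm at most $c\varepsilon_i$. Its density is bounded by $c\varepsilon_i^{-n}$ and has Lipschitz constant at most $c\varepsilon_i^{-n-1}$. By (\ref{frost}) the sum has a density $\psi_i$ with
\begin{equation}
\supp\psi_i\subset\Omega,\qquad\psi_i\leq c\varepsilon_i^{s-n}=ci^{\gamma-3\eta},\qquad\Lip\psi_i\leq ci^{\alpha(n+1)}. \label{psi}
\end{equation}

\textbf{Step 2.} Independence gives $\psi_i(y)=J^L\,\mathbb{E}\,\psi_{i+1}\bigl(T^L(y-\Pi(\omega^i))\bigr)$. For a Borel measure $\mu$ on $E$, let $\mathcal{P}_i\mu$ be $J^L$ times the image of the product of $\mu$ and the law of $\omega^i$ under $(z,w)\mapsto T^L(z+\Pi(w))$. Then
\begin{equation}
(\mathcal{P}_i\mu)*\psi_{i+1}=(\mu*\psi_i)\circ T^{-L},\qquad\supp\mathcal{P}_i\mu\subset T^L\bigl(\supp\mu+\Pi(\mathcal{W}_i)\bigr). \label{transfer}
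\end{equation}
If $\mu*\psi_i\leq2$, then every unit cube $Q$ satisfies
\begin{equation}
\mu(Q)\leq\int_{Q+\Omega}(\mu*\psi_i)(y)\,dy\leq c. \label{mass}
\end{equation}

\textbf{Step 3.} We claim that the following holds for all large $i$. For every $\mu$ with $\mu*\psi_i\leq2$ there is a locally finite sum $\mathcal{D}_i\mu$ of point masses of size $i^{-\gamma}$, located in $\supp\mu$, such that
\begin{equation}
\|(\mathcal{D}_i\mu)*\psi_i-\mu*\psi_i\|_\infty\leq ci^{-\eta}, \label{sample}
\end{equation}
with $c$ independent of $\mu$.

Let $\mu_Q$ be the restriction of $\mu$ to a unit cube $Q$ with $\mu(Q)>0$. Draw $\lfloor i^\gamma\mu(Q)\rfloor$ independent points from $\mu_Q/\mu(Q)$, and let $\hat\mu_Q$ give mass $i^{-\gamma}$ to each. For fixed $y$, the number $(\hat\mu_Q*\psi_i)(y)$ is a sum of independent terms in $[0,ci^{-3\eta}]$. Its mean is at most $2$ and differs from $(\mu_Q*\psi_i)(y)$ by at most $ci^{-3\eta}$. Its variance is thus at most $ci^{-3\eta}$. By Bernstein's inequality it deviates from its mean by more than $i^{-\eta}$ with probability at most $2\exp(-i^\eta/c)$.

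By (\ref{psi}) and (\ref{mass}), the functions $\hat\mu_Q*\psi_i$ and $\mu_Q*\psi_i$ vanish outside $Q+\Omega$ and have Lipschitz constant at most $ci^{\alpha(n+1)}$. It suffices to compare them on a net of mesh $i^{-\eta-\alpha(n+1)}$ in $Q+\Omega$, which has polynomially many points. So for large $i$, independently of $Q$ and $\mu$, some outcome satisfies $\|\hat\mu_Q*\psi_i-\mu_Q*\psi_i\|_\infty\leq ci^{-\eta}$. Choose such an outcome for every $Q$ and put $\mathcal{D}_i\mu=\sum_Q\hat\mu_Q$. Every point lies in a bounded number of the sets $Q+\Omega$, and (\ref{sample}) follows.

\textbf{Step 4.} We construct measures $\mu_i$, $i\geq i_0$, with
\begin{equation}
\tfrac12\leq\mu_i*\psi_i\leq2. \label{cover}
\end{equation}
Below, $o(1)$ denotes terms tending to zero as $i\to\infty$, uniformly on $E$ and over all choices made; we take $i_0$ correspondingly large. Call $i$ good if $\|\mu_i*\psi_i-1\|_\infty\leq\frac14$. For $\mu_{i_0}=\mathcal{D}_{i_0}(\vol)$, the index $i_0$ is good.

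Let $i$ be good, and put $\Phi=\mu_i*\psi_i$ and $k=\lceil(\log i)^2\rceil$. For $0<j<k$ define $\mu_{i+j}=\mathcal{D}_{i+j}\mathcal{P}_{i+j-1}\mu_{i+j-1}$. By induction, (\ref{transfer}) and (\ref{sample}) give
\[
\|\mu_{i+j}*\psi_{i+j}-\Phi\circ T^{-jL}\|_\infty\leq cj\,i^{-\eta}=o(1).
\]
In particular (\ref{cover}) holds at these indices, so Step 3 is applicable each time.

Now let $\mu'=\mathcal{P}_{i+k-1}\mu_{i+k-1}$ and $\Psi=\Phi\circ T^{-kL}$. Then $\mu'*\psi_{i+k}=\Psi+o(1)$ and $\frac34\leq\Psi\leq\frac54$. By (\ref{psi}) and (\ref{mass}),
\[
\Lip\Psi\leq ci^{\alpha(n+1)}\sigma^{kL}=o(1).
\]
Thus the old error has been stretched until it is almost constant on translates of $\Omega$, and we can divide it out. Let $\mu''$ have density $1/\Psi$ with respect to $\mu'$. Since $\supp\psi_{i+k}\subset\Omega$,
\[
(\mu''*\psi_{i+k})(y)=\int\frac{\psi_{i+k}(y-z)}{\Psi(z)}\,\mu'(dz)=\frac{(\mu'*\psi_{i+k})(y)}{\Psi(y)}+o(1)=1+o(1).
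\]
With $\mu_{i+k}=\mathcal{D}_{i+k}\mu''$ the index $i+k$ is good, and the construction continues.

\textbf{Step 5.} Apply Lemma \ref{forest} to $Z_i=\supp\mu_{i_0+i}$. Condition (a) holds with $F=\Omega$ by the lower bound in (\ref{cover}). Condition (b) holds with $N_i=c(i_0+i)^\gamma$ by (\ref{mass}). Neither sampling nor reweighting enlarges supports, so (c) follows from (\ref{transfer}) and $\alpha p>1$.
\end{proof}

The matching lower bound averages Lemma \ref{entropy} over time. The entropy differences in Lemma \ref{local} then telescope, and this produces the Hausdorff dimension.

\begin{proposition}
\label{lower}Let $f\in C(U,\mathbb{R})$ and $p>0$, and suppose that $\dist(u,M)^p\leq c\,g(u)$ on $U$. Then $\gamma(f,K,D)\geq(n-\dim_H\Lambda_f)/p$.
\end{proposition}

\begin{proof}
Let $\cS$ be $(\infty,K,D)$-spanning with $R_t(f,\cS)\leq c(1+t)^\gamma$ for all $t$, where $\gamma\geq0$. Take $u$, $X_t$, $W_t$, and $G_t$ from Lemma \ref{entropy}. Since $G_t\geq0$ and $h(X_t\mid W_t)\leq\log\vol\Omega$, that lemma gives
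\begin{equation}
h(X_t\mid W_t)\geq-\gamma\log(1+t)-c,\qquad G_t\leq c\log(2+t). \label{two}
\end{equation}

\textbf{Step 1.} We show that $X_t$ is close to $\Lambda_f$ on average. Let $v_k\in M$ be a point nearest to $u_k$, chosen as a function of $u_k$. Put $Y=\Pi(v)$ and $Y_t=\Pi(\theta^tv)$. Then
\[
\|X_t-Y_t\|\leq c\sum_k\sigma^k\|u_{t+k}-v_{t+k}\|\leq c\sup_k\sigma^{k/2}\|u_{t+k}-v_{t+k}\|,
\]
and hence $\|X_t-Y_t\|^p\leq c\sum_k\sigma^{kp/2}g(u_{t+k})$. For large $\tau$, (\ref{two}) yields
\begin{equation}
\sum_{t<\tau}\mathbb{E}\|X_t-Y_t\|^p\leq c\sum_k\sigma^{kp/2}G_{\tau+k}\leq c\log\tau. \label{close}
\end{equation}

\textbf{Step 2.} Define $\ell$ by $e^{-p\ell}=\tau^{-1}\log\tau$ and let $\xi_t=[e^\ell Y_t]$. Applying (\ref{maxent}) to the norm $e^\ell\|\cdot\|$, we find
\begin{align*}
h(X_t\mid W_t)&\leq H(\xi_t\mid W_t)+h(X_t-e^{-\ell}\xi_t)\\
&\leq H(\xi_t\mid W_t)-n\ell+c+ce^{p\ell}\,\mathbb{E}\|X_t-Y_t\|^p.
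\end{align*}
Average over $0\leq t<\tau$ and use (\ref{two}) and (\ref{close}). This gives
\begin{equation}
n\ell\leq\gamma\log\tau+c+\frac1\tau\sum_{t<\tau}H(\xi_t\mid W_t). \label{average}
\end{equation}

\textbf{Step 3.} Since $W_t$ determines $v|t$, Lemma \ref{local} applies to every summand in (\ref{average}). For each $j$, using (\ref{Hj}),
\begin{align*}
\sum_{t<\tau}\bigl(H_j(Y,t+t_j)-H_j(Y,t+t_{j+1})\bigr)&=\sum_{i=t_{j+1}}^{t_j-1}\bigl(H_j(Y,\tau+i)-H_j(Y,i)\bigr)\\
&\leq(q_j\ell+1)\bigl(H_j(Y,\tau+t_1)+c\bigr).
\end{align*}
Sum over $j$ and note that $t_1=O(\log\tau)$. As $\tau\to\infty$, we obtain
\[
\frac1\tau\sum_{t<\tau}H(\xi_t\mid W_t)\leq\ell\,\frac{\tau+t_1}{\tau}\,\Delta_{\tau+t_1}+c\log\ell\leq\ell\,(\Delta+o(1)).
\]
Since $\ell/\log\tau\to1/p$, inequality (\ref{average}) implies $\gamma\geq(n-\Delta)/p$. Proposition \ref{dimension}(i) completes the proof.
\end{proof}

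We say that $f$ has \emph{minima of order} $p>0$ if there are $u^*\in M$ and $c>0$ with
\begin{equation}
c^{-1}\dist(u,M)^p\leq f(u)-\min f\leq c\,\|u-u^*\|^p\quad\text{for all }u\in U. \label{order}
\end{equation}
This holds with $p=2$ if $f$ is $C^2$ and its global minimizers are nondegenerate and lie in $\inte U$. For systems with a single input it holds for every nonconstant $f$ which is real analytic near $U$; then $p$ is the largest order of a zero of $g$ in $U$. We can now state the main result.

\begin{theorem}
\label{main}Consider system (\ref{lin}), where $A$ is invertible and hyperbolic with $E^u\neq\{0\}$, the pair $(A,B)$ is controllable, and $U$ is a compact convex neighborhood of the origin. Let $K$ be a compact set with nonvoid interior in the control set $D$, and let $f\in C(U,\mathbb{R})$ have minima of order $p$. Then
\[
\gamma(f,K,D)=\frac{\dim E^u-\dim_H\Lambda_f}{p}.
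\]
The infimum defining $\gamma(f,K,D)$ is unchanged if only sets with bounded excess cost are admitted.
\end{theorem}

\begin{proof}
A set with bounded excess cost satisfies $R_\tau(f,\cS)\leq cJ^{-\tau}\#(\cS|\tau)$. Hence Proposition \ref{upper} gives the upper bound using only such sets. Proposition \ref{lower} gives the lower bound for all $(\infty,K,D)$-spanning sets.
\end{proof}

We close with two examples. The second shows that convexity cannot be dropped from Theorem \ref{convex}.

\begin{example}
Let $x_{k+1}=ax_k+u_k$ with $a>1$ and $U=[-2,2]$. The potentials $u^2$ and $(1-u^2)^2$ both have invariance pressure $\log a$. The first has redundancy exponent $\frac12$. For the second, $\Lambda_f=\{\sum_{k\geq1}\pm a^{-k}\}$. Its exponent is $0$ for $a\leq2$ and $\frac12(1-\log2/\log a)$ for $a>2$.
\end{example}

\begin{example}
Let $A=\mathrm{diag}(2,3)$, $B=-I$, and $U=[-3,3]^2$. With the Euclidean norm $|\cdot|$ put
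\[
f(u)=\prod_{v\in M}|u-v|^2,\qquad M=\{(0,0),(1,1),(0,2)\}.
\]
Then $p=2$ and $\Lambda_f$ is a Bedford--McMullen carpet. By \cite{McM} its Hausdorff and box dimensions are
\[
\dim_H\Lambda_f=\log_2(1+2^{\log_32})=1.349\ldots,\qquad\dim_B\Lambda_f=1+\log_3\tfrac32=1.369\ldots
\]
Hence $\gamma(f,K,D)=0.325\ldots$ On the other hand, $\Omega_\delta$ lies between two neighborhoods of $\Lambda_f$ with radii of order $\sqrt\delta$. So $\vol\Omega_\delta=\delta^{\beta+o(1)}$ with $\beta=(2-\dim_B\Lambda_f)/2=0.315\ldots$ For $\rho(\tau)=(1+\tau)^{0.32}$, condition (ii) of Theorem \ref{convex} holds and condition (i) fails.
\end{example}

\begin{remark}
Suppose that a coder sends at time $k$ one of $b_k$ symbols, and that a controller keeps $K$ in $D$ by computing $u_k$ from the symbols received so far. The controls it can produce form an $(\infty,K,D)$-spanning set with at most $b_0\cdots b_{\tau-1}$ words of length $\tau$. Under the assumptions of Theorem \ref{main}, for every $\gamma<\gamma(f,K,D)$ the sum of $\log(b_0\cdots b_{\tau-1})$ and the worst-case cost up to time $\tau$ therefore exceeds $\tau P+\gamma\log\tau$ infinitely often. Our upper bounds count control words, as invariance pressure does; we do not claim them for channel symbols. For nonconvex potentials which do not satisfy (\ref{order}), we only have the one-sided bounds of Propositions \ref{upper} and \ref{lower}, each under its own hypothesis.
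\end{remark}

\end{document}
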